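# Optimal Regret with Gap-Free Communication for Asynchronous Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $M$ agents pulls the arms of a common $K$-armed Bernoulli bandit at unknown and irregular times, $N$ times in all. We give an algorithm that, when told $N$, has group regret $O(\sum_{i:\Delta_i>0}(\log N/\Delta_i+M\Delta_i))$, attains the Lai–Robbins constant asymptotically, and sends $O(KM)$ messages in expectation. The message bound does not depend on $N$, the gaps $\Delta_i$, or the pull times. Among bounds of this kind it is optimal once $M$ exceeds a constant times $K\log K$.

We also remove the need to know $N$. For small $\varepsilon$, regret within a factor $1+\varepsilon$ of the Lai–Robbins bound then takes $\Theta(\varepsilon^{-1}\sum_{j\ge2}\log\log N_{(j)})$ messages, up to an additive constant, where $N_{(j)}$ is the $j$-th largest pull count. The lower bounds cover all algorithms in which messages are triggered by pulls or by other messages.

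## 1 INTRODUCTION

Servers that answer requests, clinics that receive patients, and sensors that wake intermittently all make decisions at times they do not control. When they face the same bandit problem, they can avoid duplicated exploration by exchanging observations. The difficulty is that no agent knows whether the others are still working.

Chen et al. (2023) study this model and propose on-demand communication (`ODC`). With unit buffer thresholds, their main theorem bounds the group regret of `UCB-ODC` by $6\sum_i\log N/\Delta_i+O(KM^2)$. That algorithm may send order $MN$ messages. Their `AAE-ODC` has leading constant $48$ and sends $O(KM^2\log N/\Delta^2)$ messages, where $\Delta$ is the smallest gap. Both guarantees use confidence levels tuned to $N$.

**Contributions.** We strengthen this theorem in three ways.

1. Our algorithm `CAW` (Certify And Watch) has the optimal leading constant and sends $O(M\min\{K,\log(2/\Delta),\log N\})$ messages in expectation. Its main component lets the group wait, almost silently, until there is an arm to eliminate.
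2. We prove that $\Omega(KM)$ messages are necessary in the worst case when $M\gtrsim K\log K$.
3. We give a version that does not know $N$, together with a lower bound that matches its communication up to a constant factor for every vector of pull counts.

**Prior Work.** For synchronous agents, `DPE2` (P.-A. Wang et al., 2020) attains the Lai–Robbins constant with $O(K^2M^2/\Delta^2)$ messages. `DoE-bandit` (Yang et al., 2023) attains order-optimal group and individual regret with $O(KM\log(1/\Delta))$ messages. The closest follow-up to `ODC` is X. Wang et al. (2025), who obtain near-optimal regret for asynchronous agents with communication almost as low as in the synchronous case. We cite that paper from memory and use the synchronous bounds as our benchmark. Y. Wang et al. (2020) need only $O(M\log(MK))$ messages, but for synchronous agents and worst-case regret. We know of no earlier gap-free and horizon-free message bound for logarithmic regret in the asynchronous model.

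Simulating a batched algorithm would not give one, because finite-time logarithmic regret requires $\Omega(\log N/\log\log N)$ batches (Gao et al., 2019). For asymptotic optimality, Jin et al. (2021a) use constantly many batches with a known horizon, and Jin et al. (2021b) show that about $\log\log N$ are needed without it. Batch lower bounds do not bound messages, as `DPE2` shows, since a silent agent can still adapt.

We use several known tools:

- arm elimination (Even-Dar et al., 2006);
- distributed counting by local quotas (Cormode et al., 2008);
- one-bit level-triggered sampling (Fellouris and Moustakides, 2011; Li et al., 2015);
- estimating a candidate best arm accurately before testing the others (Jin et al., 2021a);
- doubly exponential restarts (Auer and Ortner, 2010).

Comparing a silent agent with an isolated one is also a familiar lower-bound idea (Y. Wang et al., 2020; He et al., 2022). We apply it repeatedly along one schedule.

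## 2 ASYNCHRONOUS MULTI-AGENT BANDITS

There are $M\ge2$ agents and $K\ge2$ Bernoulli arms with means $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $\Delta$ be the difference between the two largest means. Ties are allowed, and sums involving $1/\Delta_i$ run over suboptimal arms.

A *schedule* specifies the finitely many time slots in which each agent pulls an arm. It is fixed in advance and hidden from the agents. Agent $j$ makes $N_j$ pulls, $N=\sum_jN_j$, and $N_{(1)}\ge\dots\ge N_{(M)}$ are the sorted counts. Rewards are independent. If arm $i$ is pulled $T_i$ times in all, the group regret is $R=\sum_i\Delta_iT_i$.

Communication works as in `ODC`. An agent may send messages after its own pull or on receiving a message, even in a slot where it does not pull. Messages and replies arrive before the next slot. Each message has one recipient, and $C$ is the total number of messages.

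An instance is *regular* if all means lie in $(0,1)$ and $\Delta>0$. Its Lai–Robbins constant is
$$c^*(\mu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Logarithms are natural, and $\mathrm{llog}\,x=\log\log(x+3)$. The symbol $O(\cdot)$ hides absolute constants. The terms $O_\mu(\cdot)$ and $o(1)$ may depend on the instance, on $M$ and on the algorithm, but they are uniform over schedules.

## 3 ALGORITHM DESIGN

The routines in §3.1–3.3 take an integer $L$ such that $KM\le e^L$ and at most $e^L$ pulls are made. Agent 1 acts as a *hub*. It only has to answer messages, so its pull rate is irrelevant. Simultaneous messages are processed in order of agent index.

A *sweep* of an arm set $S$ consists of one pull of each arm of $S$ by one agent. The *spread* of $S$ is $\max_{i\in S}\mu_i-\min_{i\in S}\mu_i$. When the hub broadcasts a new instruction, every agent abandons its unfinished work.

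### 3.1 `Watch`: Waiting for a Gap

A set with spread $D$ can afford about $L/D^2$ sweeps before some arm should be removed. Since $D$ is unknown, the usual approach pools data whenever the sample size doubles, at a cost of order $M$ messages per doubling. `Watch` replaces these exchanges by rare signals.

Let $z$ be the value that a standard normal variable exceeds with probability $1/L$, and put $h_b=\lceil z\sqrt b\,\rceil$.

> **`Watch`$(S,n)$**, where $M$ divides $n$. Fix a reference arm $i_0\in S$.
>
> *Agents.* Each agent sweeps $S$ in blocks of $n/M,\,2n/M,\,4n/M,\dots$ sweeps. For each $i\in S\setminus\{i_0\}$ it keeps a walk, set to $0$ at the start of every block. After a sweep with rewards $(x_i)_{i\in S}$, walk $i$ moves by $+1$ with probability $\frac12+\frac14(x_i-x_{i_0})$, and by $-1$ otherwise. If the walk reaches $Yh_b$, with $Y=\pm1$, in a block of length $b$, the agent sends the *signal* $(i,h_b,Y)$ and resets that walk to $0$. Signals from one sweep share one message.
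>
> *Hub.* For each $i$ and each $\lambda\in\{\pm2^{-1},\dots,\pm2^{-2L}\}$, start with $Z_{i,\lambda}=1$. On signal $(i,h,Y)$, multiply $Z_{i,\lambda}$ by $e^{aY-a^2/2}$, where $a=\frac12\,\mathrm{sgn}(\lambda)\min\{|\lambda|h,1\}$.
>
> *Stopping.* The watch ends in the slot where some $Z_{i,\lambda}$ reaches $L^3$ or the $M$-th signal arrives. The hub then polls the agents and returns the total number $s$ of completed sweeps.

The barrier height balances two requirements. A walk without drift signals with probability about $1/L$ per block, and an agent has $O(L)$ blocks, so signals are cheap. A signal carries the information of about $h_b^2\approx 2b\log L$ sweeps, so the signals retain a fraction of order $(\log L)/L$ of all the information. This is enough to notice a gap in time, with false-alarm probability polynomially small in $L$. Lemma 2 makes these statements precise.

### 3.2 `AAE-Watch`: Arm Elimination with `Watch`

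In **`Collect`$(S,n)$**, each agent sweeps $S$ and reports its reward sums after every $n/M$ sweeps. The routine ends in the slot of the $M$-th report. The hub uses the first $M$ reports, which contain $n$ fresh samples of each arm. Each agent leaves at most one batch unused, so every arm is pulled at most $2n$ times, whether or not the routine ends.

Say that $L$ is *large* if $L\ge\gamma_0K$, where $\gamma_0\ge100$ is a sufficiently large absolute constant.

> **`AAE-Watch`$(L)$.** Let $S_1$ contain all arms, and let $n_1=M\lceil L/M\rceil$. In round $r=1,2,\dots$:
>
> 1. Run `Collect`$(S_r,n_r)$ to obtain means $\hat\mu_i$.
> 2. Let $S_{r+1}=\{i\in S_r:\hat\mu_i\ge\max_{k\in S_r}\hat\mu_k-4\sqrt{L/n_r}\}$. If one arm remains, everyone pulls it from now on.
> 3. If $L$ is large, put $m_r=L/(\hat D_r+2v_r)^2$, where $\hat D_r$ is the empirical spread of $S_{r+1}$ and $v_r=\sqrt{2\log L/n_r}$. Otherwise put $m_r=0$.
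> 4. If $L$ is large and $n_r\ge ML^3$, let $s_r$ be the output of `Watch`$(S_{r+1},n_r)$. Otherwise put $s_r=0$.
> 5. Let $n_{r+1}=M\lceil\max\{2n_r,m_r,s_r\}/M\rceil$.

### 3.3 `CAW`: Certify And Watch

To reach the optimal constant, we first let a single agent try to certify the best arm. A *ledger* stores a count $q_i$ and an empirical mean $\bar\mu_i$ for each arm. It is initially empty.

> **Trial.**
>
> 1. Run a fresh copy of UCB1 (Auer et al., 2002) for $L^4$ pulls. Let $\hat\imath$ be the arm of a uniformly chosen one of these pulls.
> 2. Pull $\hat\imath$ another $L^2$ times. Let $\theta$ be the mean of these rewards minus $L^{-1/2}$.
> 3. Call arm $i$ *beaten* if $q_i\ge1$, $\bar\mu_i<\theta$ and $q_i\,\mathrm{kl}(\bar\mu_i,\theta)\ge L+2\log L$. Pull each $i\ne\hat\imath$, adding its rewards to a private copy of the ledger, until it is beaten or $q_i=L^2$.
>
> The trial *succeeds* if every $i\ne\hat\imath$ is beaten.

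A trial cannot be assigned to a fixed agent, since that agent may stop pulling. Instead every agent schedules one at a random time.

> **`CAW`$(L)$.** If $L<10(KM)^2$, run `AAE-Watch`$(L)$. Otherwise begin with the following *opening*, where $\ell=2L^4$ bounds the length of a trial.
>
> Each agent divides its first $\ell^2$ pulls into $\ell$ equal segments and chooses one uniformly at random. It starts a trial at the beginning of that segment and reports the result and its ledger at the end of the segment. All its other pulls follow one private background copy of UCB1.
>
> The first report *wins* and closes the opening, and its ledger is kept. If the winning trial succeeded, everyone pulls its arm $\hat\imath$ from then on. Otherwise the group runs `AAE-Watch`$(L)$.

### 3.4 `CAW`$_\varepsilon$: Unknown Horizon

Fix $\varepsilon\in(0,1]$ and put $L_k=\lceil(1+\varepsilon)^k\log(KM)\rceil$ for $k\ge0$. Each agent divides its own pulls into consecutive *stages*, where stage $k$ has $\lfloor e^{L_k}/M\rfloor$ pulls. The stage-$k$ pulls of all agents form a schedule with at most $e^{L_k}$ pulls, and the group runs `CAW`$(L_k)$ on it.

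Each opening starts from the ledger kept by the previous opening. This is well defined: a stage with an opening has more than $\ell^2$ pulls per agent, so its opening closes before any agent leaves it.

Agent 1 remains the hub for every run of `AAE-Watch`. It tags its broadcasts by stage, and agents store the latest one for each stage.

Openings are managed by a *keeper*, initially agent 1, who holds the ledger and past outcomes. An agent *enters* a stage immediately after finishing the preceding one. If the stage has an opening, the agent queries the keeper. It receives the outcome if the opening has closed. Otherwise it receives the ledger, and is told the outcome later. The first agent to enter such a stage becomes the keeper. Agent 1 stores the keeper's address and relays queries and reports. The keeper's own queries and reports need no messages.

Every message contains $O(K)$ numbers, except that a change of keeper also transfers one outcome per stage.

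## 4 ANALYSIS OF REGRET AND COMMUNICATION COMPLEXITY

When the agents know a bound $H\ge\max\{N,KM\}$, `CAW` means `CAW`$(\lceil\log H\rceil)$.

### 4.1 Regret Results

**Theorem 1 (Expected Group Regret).** *The following bounds hold for every schedule.*

*(a) On every instance, `CAW` satisfies*
$$\mathbb E[R]=O\Big(\sum_{i:\Delta_i>0}\Big(\frac{\log H}{\Delta_i}+M\Delta_i\Big)\Big).$$
*On regular instances, $\mathbb E[R]\le(1+o(1))\,c^*(\mu)\log H$ as $H\to\infty$.*

*(b) On every instance, `CAW`$_\varepsilon$ satisfies*
$$\mathbb E[R]=O\Big(\frac1\varepsilon\sum_{i:\Delta_i>0}\Big(\frac{\log(KMN)}{\Delta_i}+\Delta_iM\log M\Big)\Big).$$
*On regular instances, $\mathbb E[R]\le(1+\varepsilon+o(1))\,c^*(\mu)\log N$ as $N\to\infty$.*

The proof is in Appendix A.

**Remark 1 (Regret optimality).** The constant $c^*(\mu)$ is optimal even with free communication (Lai and Robbins, 1985; see Lemma 6). Pinsker's inequality gives $c^*(\mu)\le\frac12\sum_i1/\Delta_i$. Thus part (a) improves the leading constants proved for `UCB-ODC` and `AAE-ODC` by factors of at least $12$ and $96$. Its additive term is also linear in $M$, where theirs is quadratic.

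### 4.2 Communication Complexity

**Theorem 2 (Communication Upper Bounds).** *The following bounds hold for every schedule.*

*(a) On every instance, `CAW` satisfies*
$$\mathbb E[C]=O\big(M\min\{K,\ \log(2/\Delta),\ \log H\}\big).$$

*(b) On every instance, `CAW`$_\varepsilon$ satisfies $\mathbb E[C]=O(\varepsilon^{-1}KM\,\mathrm{llog}(MN))$. On regular instances,*
$$\mathbb E[C]\le\frac{21}{\varepsilon}\sum_{j=2}^M\mathrm{llog}\,N_{(j)}+O_\mu(1).$$

The lower bounds allow shared randomness, a common clock and messages of any length. Call an algorithm that receives no information about the schedule *$\rho$-efficient* if $\mathbb E[R]\le(\rho+o(1))c^*(\mu)\log N$ on every regular instance.

**Theorem 3 (Communication Lower Bounds).**

*(a) Let $\Lambda\ge1$ and $M\ge10^5\Lambda$. Suppose that an algorithm, which may know $H$, satisfies*
$$\mathbb E[R]\le\Lambda\Big(\sum_{i:\Delta_i>0}\frac1{\Delta_i}+KM^2\Big)$$
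*on all instances and all schedules with $N\le H$. Then on some instance and some such schedule,*
$$\mathbb E[C]\ge\frac{2M}5\min\Big\{K-1,\Big\lfloor\frac{\log H}{6\log(KM)}\Big\rfloor\Big\}.$$

*(b) Let agent $j$ pull in slots $1,\dots,N_j$, with arbitrary counts $N_j$. If $0<\varepsilon\le1/8$, every $(1+\varepsilon)$-efficient algorithm satisfies, on every regular instance,*
$$\mathbb E[C]\ge\frac1{80\varepsilon}\sum_{j=2}^M\mathrm{llog}\,N_{(j)}-O_\mu(1).$$

*(c) On the schedule of (b) with equal counts, if $1\le\rho\le M/8$, every $\rho$-efficient algorithm satisfies, on every regular instance,*
$$\mathbb E[C]\ge\frac{M\,\mathrm{llog}\,N}{5\log(8\rho)}-O_\mu(1).$$

The proofs are in Appendices B and C.

**Remark 2 (Optimality of $KM$).** `CAW` satisfies the regret hypothesis of Theorem 3(a) with $\Lambda=O(\log H)$. Hence, for an absolute constant $c>0$, the least worst-case communication compatible with its regret guarantee is $\Theta(KM)$ whenever $(KM)^{6K}\le H\le e^{cM}$. This range is nonempty once $M$ exceeds a sufficiently large constant times $K\log K$.

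**Remark 3 (The cost of asynchrony).** Synchronous agents can attain $c^*(\mu)$ with bounded communication and no horizon, using `DPE2`. Theorem 3(b) rules this out for algorithms that must work on all schedules, even when the actual schedule is synchronous. As under `ODC`, the busiest agent does not contribute to the optimal count. Each other agent contributes only the double logarithm of its number of pulls.

**Table 1.** Leading terms for a fixed regular instance.

| Algorithm | Pull times | Horizon | Regret$/\log N$ | Messages |
|---|---|---|---|---|
| `DPE2` | sync. | unknown | $c^*(\mu)$ | $O(K^2M^2/\Delta^2)$ |
| `DoE-bandit` | sync. | known | $O(\sum_i1/\Delta_i)$ | $O(KM\log(1/\Delta))$ |
| `UCB-ODC` | async. | known | $6\sum_i1/\Delta_i$ | $O(\sum_{j,j'}\min\{N_j,N_{j'}\})$ |
| `AAE-ODC` | async. | known | $48\sum_i1/\Delta_i$ | $O(KM^2\log N/\Delta^2)$ |
| `CAW` | async. | known | $c^*(\mu)$ | $O(M\min\{K,\log(2/\Delta)\})$ |
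| `CAW`$_\varepsilon$ | async. | unknown | $(1+\varepsilon)c^*(\mu)$ | $O(\varepsilon^{-1}\sum_{j\ge2}\mathrm{llog}\,N_{(j)})$ |

## 5 CONCLUSION AND FUTURE DIRECTION

Asynchronous agents can match the asymptotic regret of a centralized learner with $O(KM)$ messages when the horizon is known. Without the horizon, doubly logarithmic communication is necessary, and it suffices to come within any fixed factor $1+\varepsilon$.

The results have several limitations. The finite-time constants are large, so the improvement of the regret constant is asymptotic, and we make no empirical claim. Our algorithms are randomized, use a hub, and assume that the schedule does not react to the run. The lower bounds do not cover idle agents that send messages on a timer. Finally, the optimal dependence on $K$ remains open outside the range in Remark 2.

## A PROOF OF THEOREM 1

### A.1 Properties of `Watch`

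In this subsection $L$ is large, so it exceeds any required absolute constant. The letters $c,c',c_1$ denote positive absolute constants. Let $g(u)=\min\{u,\sqrt u\}$. This function is increasing and concave with $g(0)=0$, and hence subadditive.

**Lemma 1 (One block).** *Consider one walk in a block of length $b\ge L^3$, with independent $\pm1$ steps of mean $\delta\in[0,1/2]$. Put $h=h_b$, and let $\nu$ be the number of its signals.*

1. *Given the signal times, the signs are independent with mean $\tanh(h\operatorname{artanh}\delta)$.*
2. *If $\delta=0$, then $\mathbb E\nu\le6/L$.*
3. *If $\delta/2<\lambda\le\delta$ and $a=\frac12\min\{\lambda h,1\}$, then $\mathbb E e^{-3a^2\nu/8}\le L^{-c\,g(b\delta^2/L)}$.*

*Proof.* Extend the steps to an infinite sequence. Let $\tau$ be the first time the walk hits $\pm h$, let $Y$ be the sign, and put $\beta=\operatorname{artanh}\delta\ge\delta$. Comparing path probabilities gives
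$$\mathbb P_\delta(\tau=t,Y=y)=\tfrac12\,\mathbb P_0(\tau=t)\,(1-\delta^2)^{t/2}e^{\beta hy}.\tag{1}$$
This expression factorizes, and successive excursions are independent, so part 1 follows. By (1), the likelihood ratio of $\tau$ under a larger drift against a smaller one decreases in $t$. Therefore $p(\delta)=\mathbb P_\delta(\tau\le b)$ is nondecreasing in $\delta$.

Let $q$ be the probability that $b$ fair steps sum to at least $h$. The Berry–Esseen theorem gives $|q-1/L|\le b^{-1/2}\le L^{-3/2}$. The reflection principle gives $2q\le p(0)\le4q$. Since $z^2\sim2\log L$, we obtain
$$1/L\le p(0)\le5/L,\qquad \log L\le h^2/b\le3\log L.\tag{2}$$
Part 2 follows from $\mathbb P_0(\nu\ge k)\le p(0)^k$.

For part 3, write $\phi=\mathbb Ee^{-3a^2\nu/8}$. First suppose $b\delta\le4h$. Put $\delta_0=\delta/8$ and $x=h\delta$, so that $b\delta_0\le h/2$. By (1) and (2),
$$p(\delta)\ge p(\delta_0)\ge p(0)(1-\delta_0^2)^{b/2}\cosh(h\delta_0)\ge\frac{e^{h\delta_0-b\delta_0^2}}{2L}\ge\frac{e^{x/16}}{2L}.$$
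Since $a\ge\frac14\min\{x,1\}$,
$$-\log\phi\ge p(\delta)\big(1-e^{-3a^2/8}\big)\ge\frac{c'\min\{x,1\}^2e^{x/16}}L\ge\frac{cx^2}L\ge c\,\frac{b\delta^2}L\log L.$$

Now suppose $y=b\delta/h>4$. Then $\lambda h\ge2h^2/b\ge1$, so $a=1/2$. The $b$ steps sum to less than $(\nu+1)h$. By Hoeffding's inequality, they sum to at least $b\delta/2$ except with probability $e^{-b\delta^2/8}\le L^{-y^2/8}$. When they do, $\nu\ge y/2-1\ge y/4$. Hence
$$\phi\le L^{-y^2/8}+e^{-3y/128}\le e^{-y/128}.$$
Finally, (2) gives $y\ge\sqrt{b\delta^2/(3\log L)}\ge\sqrt{b\delta^2/L}\,\log L$. ∎

If the schedule runs out during a watch, we say that the watch does not end, and $s$ still denotes its number of completed sweeps.

**Lemma 2 (One watch).** *Let $n\ge ML^3$, and let $S$ have spread $D$. Conditionally on the history before `Watch`$(S,n)$:*

*(a) If $D>0$, then $\mathbb E(s-2n-c_1L/D^2)^+\le1/D^2$.*

*(b) The probability that the watch ends with $s\le x_0$ is at most $1/2$, where $x_0=\min\{L^{-4}D^{-2},\,n2^{L/(50K)}\}$ and $1/0=\infty$.*

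*Proof.* List the sweeps that would be completed if the watch never stopped, ordered by slot and then by agent. The schedule determines this list. Define the walks and the statistics $Z_{i,\lambda}$ along the whole list. For fixed $i$, the steps of all agents are independent with mean $\delta_i=(\mu_i-\mu_{i_0})/2$. We never use independence between different arms $i$.

(a) Some $i$ has $|\delta_i|\ge D/4$. By symmetry, assume $\delta=\delta_i>0$. If $\delta<2^{-2L}$, then $s\le e^L\le D^{-2}$ and the claim is trivial. Otherwise the grid contains some $\lambda\in(\delta/2,\delta]$.

Given the signal times, each sign satisfies $\mathbb EY\ge\frac34\min\{h\delta,1\}\ge\frac32a$. Hoeffding's lemma gives
$$\mathbb E\big[(e^{aY-a^2/2})^{-1/2}\big]\le e^{-3a^2/4+a^2/8+a^2/4}=e^{-3a^2/8}.$$
An agent whose complete blocks contain $B$ sweeps has a current block of length $B+n/M$. So among the first $x\ge n$ sweeps of the list, at least $(x-n)/2$ lie in complete blocks.

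Let $Z$ be the value of $Z_{i,\lambda}$ after $x$ sweeps. Condition on the signal times, bound the factors from incomplete blocks by $1$, and apply Lemma 1 to the complete blocks, which are independent. Subadditivity of $g$ yields
$$\mathbb EZ^{-1/2}\le L^{-c\,g((x-n)D^2/(32L))}.$$
At most $M$ sweeps are completed in one slot, so $s\ge x+M$ implies $Z<L^3$. Take $x=n+\lceil yL/D^2\rceil$ with $y\ge32$. Markov's inequality gives
$$\mathbb P(s>2n+yL/D^2)\le L^{3/2-c\sqrt{y/32}}.$$
This holds trivially if the list is shorter than $x$. For a sufficiently large $c_1$, the integral of the right side over $y\ge c_1$ is at most $1/L$. Multiplying by $L/D^2$ proves (a).

(b) Consider the first $x=\lfloor x_0\rfloor$ sweeps, or the whole list if it is shorter. The event in question requires a stopping condition to be met during these sweeps. For each $i$, the relative entropy of their steps with respect to fair steps is at most $x\delta_i^2\le L^{-4}$. The total variation distance is therefore at most $L^{-2}$.

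With fair steps, each $Z_{i,\lambda}$ is a nonnegative supermartingale given the signal times. By Ville's inequality, one of the $4L$ statistics of arm $i$ reaches $L^3$ with probability at most $4L^{-2}$.

An agent with $x_j$ sweeps touches at most $1+\log_2(1+Mx_j/n)$ blocks. By concavity, the total number of blocks touched is at most
$$M\big(1+\log_2(1+x/n)\big)\le M\big(2+L/(50K)\big).$$
So with fair steps, the number $\nu_i$ of signals for arm $i$ satisfies $\mathbb E\nu_i/M\le12/L+0.12/K$.

Now use $\mathbf 1\{\sum_i\nu_i\ge M\}\le\sum_i\min\{1,\nu_i/M\}$, and return to the true law one arm at a time. The probability of stopping is at most
$$K\big(6L^{-2}+12/L+0.12/K\big)<1/2,$$
because $L\ge100K$. ∎

### A.2 Regret of `AAE-Watch`

Round $r+1$ begins only if $2^{r+1}\le2n_r\le e^L$, so there are at most $2L$ rounds. Call a round *full* if it reaches step 3. Every round except possibly the last is full. For a full round, let $D_r$ be the spread of $S_{r+1}$, and define $n_{r+1}$ by step 5 even if the watch does not end.

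Given the past, the pulls used by `Collect` are selected by the schedule alone, so Hoeffding's inequality applies. Let $G$ be the event that every estimate in every round $r$ has error at most $2\sqrt{L/n_r}$. Let $G'\subseteq G$ be the corresponding event with error at most $v_r$. Then
$$\mathbb P(G^c)\le4LKe^{-8L}\le e^{-L},\qquad \mathbb P(G'^c)\le4LK\cdot L^{-4}\le1/L\quad\text{if $L$ is large}.$$
On $G$, no optimal arm is eliminated, and every full round satisfies
$$D_r=\max_{i\in S_{r+1}}\Delta_i,\qquad n_rD_r^2\le64L.\tag{3}$$
On $G'$, if $L$ is large,
$$L/(D_r+4v_r)^2\le m_r\le L/D_r^2.\tag{4}$$

**Lemma 3.** *Under `AAE-Watch`$(L)$, every suboptimal arm satisfies $\mathbb ET_i=O(L/\Delta_i^2+M)$.*

*Proof.* The event $G^c$ contributes at most $1$, so work on $G$. If no full round has $i\in S_{r+1}$, then $T_i\le2n_1\le2(L+M)$. Otherwise let $r$ be the last such round. Arm $i$ is pulled only in collections $1,\dots,r+1$ and in watches $1,\dots,r$. Since the sizes $n_k$ at least double,
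$$T_i\le\sum_{k\le r+1}2n_k+\sum_{k\le r}(s_k+M)\le8n_{r+1}\le8(M+2n_r+m_r+s_r).$$
By (3), $n_r\le64L/\Delta_i^2$. This finishes the proof unless $L$ is large.

If $L$ is large, (4) gives $m_r\le L/\Delta_i^2$ on $G'$. On $G\setminus G'$, which has probability at most $1/L$, we have $m_r\le Ln_r\le64L^2/\Delta_i^2$. So $m_r$ contributes $O(L/\Delta_i^2)$ in expectation. Finally,
$$s_r\le2n_r+\frac{c_1L}{\Delta_i^2}+\sum_{k\text{ full}:\,D_k\ge\Delta_i}\Big(s_k-2n_k-\frac{c_1L}{D_k^2}\Big)^+.$$
Each $D_k$ is determined before watch $k$ starts. By Lemma 2(a), the sum has expectation at most $2L/\Delta_i^2$. ∎

### A.3 Regret of an Opening

UCB1 has expected regret at most $\sum_i\big(8\log n/\Delta_i+(1+\pi^2/3)\Delta_i\big)$ over $n$ pulls (Auer et al., 2002, Theorem 1). Let $U=O(\log L\sum_i1/\Delta_i)$ be this bound for $n=\ell^2$.

The winners are determined by the schedule and the segment choices, independently of the rewards. We may therefore let step 3 of all winning trials read from one i.i.d. sequence per arm. Write $\bar\mu_{i,q}$ for the mean of its first $q$ entries. An inherited ledger has counts at most $L^2$, since the $L_k$ are nondecreasing.

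**Lemma 4.** *Consider an opening together with the commitment that follows a success. Step 3 of the winning trial has expected regret $O(\sum_iL/\Delta_i)$. All other pulls have expected regret $O(MU)$.*

*Proof.* *Losing trials.* Fix an agent $j$ and the segment choices of the others. Let $p$ be the number of pulls of $j$ up to and including the first slot in which another agent would finish its chosen segment. If there is no such slot, let $p$ count all pulls of $j$. If $j$ starts a trial and does not win, its chosen segment contains pull $p$. This has probability at most $1/\ell$, and a trial has at most $\ell$ pulls. Losing trials therefore cost at most $M\max_i\Delta_i$.

*Background play and steps 1–2.* The background copies cost at most $MU$, and step 1 of the winning trial costs at most $U$. Also $\mathbb E\Delta_{\hat\imath}\le U/L^4$, so step 2 costs at most $U$.

*Wrong commitment.* Each of the events $\theta>\mu_{\hat\imath}$ and $\theta<\mu_{\hat\imath}-2L^{-1/2}$ has probability at most $e^{-2L}$. Fix an optimal arm $i^*$. If it is beaten and $\theta\le\mu^*$, then some $q\le L^2$ satisfies
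$$\bar\mu_{i^*,q}<\mu^*,\qquad q\,\mathrm{kl}(\bar\mu_{i^*,q},\mu^*)\ge L+2\log L.$$
By Chernoff's bound and a union bound, this has probability at most $e^{-L}$. So the group commits to a suboptimal arm with probability at most $2e^{-L}$. The expected cost is at most $2\max_i\Delta_i$.

*Step 3.* If $\Delta_i\le8L^{-1/2}$, arm $i$ receives at most $L^2\le64L/\Delta_i^2$ pulls. Otherwise consider the event $\theta\ge\mu^*-\Delta_i/2$. It fails with probability at most $4U/(L^4\Delta_i)+e^{-2L}$, so its failure adds at most $4U/L^2+\Delta_i$ to the regret from arm $i$.

On this event, Pinsker's inequality shows that a pull at count $q$ requires $q<24L/\Delta_i^2$ or $\bar\mu_{i,q}>\mu_i+\Delta_i/4$. The expected number of such $q$ is at most
$$1+24L/\Delta_i^2+\sum_{q\ge1}e^{-q\Delta_i^2/8}=O(L/\Delta_i^2).$$
Summing over the arms and using $K\le L$ completes the proof. ∎

### A.4 Proof of Theorem 1(a) and 1(b)

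*Finite-time bounds.* When there is an opening, $M\log L\le L$. Lemmas 3 and 4 thus bound the regret of `CAW`$(L)$ by $O(\sum_i(L/\Delta_i+M\Delta_i))$, also with an inherited ledger. This proves the first claim of (a).

If agent $j$ enters stage $k\ge1$, then $N_j\ge e^{L_{k-1}}/(2M)$. Therefore
$$(1+\varepsilon)^{k-1}\le L_{k-1}\le\log(2MN_j),\qquad L_k\le(1+\varepsilon)\log(2MN)+1.\tag{5}$$
The $L_k$ of the entered stages sum to $O(\varepsilon^{-1}\log(KMN))$. Only $O(\varepsilon^{-1}\log M)$ stages have $L_k<M$, and in all other stages $M\Delta_i\le L_k/\Delta_i$. Summing over the stages proves the first claim of (b).

*Asymptotic bounds.* Fix a regular instance and $0<\eta<\Delta/3$. Constants below may also depend on $\eta$. Treat (a) as a run with one stage, and let $\bar L$ be the largest value of $L$ used.

Call a winning trial *accurate* if $\hat\imath$ is optimal and $\theta\ge\mu^*-\eta$. For $L\ge4/\eta^2$, it is inaccurate with probability at most $U/(L^4\Delta)+e^{-2L}=O_\mu(L^{-3})$. For sufficiently large $L$, an accurate trial fails only if $\bar\mu_{i,L^2}>\mu_i+\eta$ for some suboptimal $i$. Hence
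$$\mathbb P(\text{a stage with parameter }L\text{ runs }\texttt{AAE-Watch})=O_\mu(L^{-3}).\tag{6}$$
The constant absorbs the finitely many smaller values of $L$.

Runs of `AAE-Watch` and step 3 of inaccurate winning trials therefore cost $O_\mu(1/L)$ per stage, and $O_\mu(1)$ in total. The terms $O(MU)$ from Lemma 4 sum to $O_\mu(\log^2\bar L)$.

It remains to count step 3 of accurate winning trials. There arm $i$ is pulled at count $q$ only if
$$q<\frac{\bar L+2\log\bar L}{\mathrm{kl}(\mu_i+\eta,\mu^*-\eta)}\qquad\text{or}\qquad\bar\mu_{i,q}>\mu_i+\eta.$$
Because the ledger is inherited, each count $q$ is used at most once across all stages. The expected number of $q$ meeting the second condition is at most $1/(2\eta^2)$. Consequently,
$$\mathbb E[R]\le\bar L\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i+\eta,\mu^*-\eta)}+O_\mu(\log^2\bar L).$$
Substitute $\bar L=\lceil\log H\rceil$ for (a) and the bound (5) for (b), then let $\eta\to0$. ∎

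## B PROOF OF THEOREM 2

### B.1 Proof of Theorem 2(a)

An opening costs $O(M)$ messages. So does each round of `AAE-Watch`: it has at most $2M$ reports, at most $2M$ signal messages, and a constant number of broadcasts and polls. It suffices to bound the expected number of rounds.

There are always at most $2L$ rounds. On $G$, every full round has $D_r\ge\Delta$, so (3) gives $2^{r-1}L\le n_r\le64L/\Delta^2$. Since $2L\,\mathbb P(G^c)\le1$, the expected number of rounds is also $O(\log(2/\Delta))$.

It remains to prove the bound $O(K)$. If $L$ is not large, then $2L\le2\gamma_0K$. So suppose that $L$ is large. On $G'$, (4) gives
$$n_{r+1}\ge\min\Big\{\frac L{4D_r^2},\frac{Ln_r}{128\log L}\Big\}\ge\min\Big\{\frac L{4D_r^2},\sqrt L\,n_r\Big\}.\tag{7}$$
Divide the full rounds into at most $K-1$ *groups* of consecutive rounds with the same set $S_{r+1}$. Call a full round *late* if $n_rD_r^2>L^{-4}$, and *early* otherwise.

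On $G'$, each group has at most $19$ late rounds. Indeed, ten applications of (7) take $n_rD_r^2$ from above $L^{-4}$ to at least $L/4$, and nine further doublings would contradict (3).

Also on $G'$, every early round multiplies $n_r$ by at least $\sqrt L$. Since $n_1\ge M$, at most six early rounds have $n_r<ML^3$. All other early rounds contain a watch. It therefore suffices to show that the expected number of watches is $O(K)$.

Call a watch *productive* if the event in Lemma 2(b) does not occur. On $G'$, every productive watch falls into one of four classes:

- It belongs to a late round. There are at most $19K$ of these.
- It does not end. There is at most one of these.
- It belongs to an early round and has $s_r>L^{-4}D_r^{-2}$. All later rounds in its group are then late, so there are at most $K-1$ of these.
- It has $s_r>n_r2^{L/(50K)}$. Since $n_{r+1}\ge s_r$ and $s_r\le e^L$, there are at most $50K/\log2\le73K$ of these.

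The expected number of productive watches is thus at most $93K+2L\,\mathbb P(G'^c)\le93K+2$. By Lemma 2(b), every watch is productive with conditional probability at least $1/2$. Hence the expected number of watches is at most $186K+4$. ∎

### B.2 Proof of Theorem 2(b)

Let $\kappa_j$ be the number of stages entered by the $j$-th busiest agent. By (5) and $\log(1+\varepsilon)\ge\varepsilon\log2$,
$$\kappa_j=O\big(\varepsilon^{-1}\mathrm{llog}(MN)\big),\qquad \kappa_j\le\frac{\mathrm{llog}\,N_{(j)}}{\varepsilon\log2}+O_\mu(1).$$
In a stage with an opening, an entrant causes at most seven messages outside `AAE-Watch`. Two carry its query, one the answer or handover, one the keeper's address, two its report, and one the outcome. By B.1, each stage therefore costs $O(KM)$ in expectation. This proves the first bound.

The stages entered by at least two agents have at most $2\sum_{j\ge2}\kappa_j$ entrants in total. Among the openings entered by the busiest agent alone, only the first costs anything, because that agent is the keeper afterwards. Openings thus cost at most $14\sum_{j\ge2}\kappa_j+7$ messages.

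On a regular instance, (6) with $\eta=\Delta/4$ shows that the expected number of runs of `AAE-Watch` is $O_\mu(1)$. Since $14/\log2<21$, the second bound follows. ∎

## C PROOF OF THEOREM 3

Call an agent *silent* in a window of slots $(a,b]$ if it neither sends nor receives a message there. For a schedule $\sigma$, let $\sigma^j$ be the schedule that agrees with $\sigma$ through slot $a$, keeps only the pulls of agent $j$ in $(a,b]$, and then ends.

**Lemma 5.** *On any instance, the runs on $\sigma$ and $\sigma^j$ can be coupled as follows. They agree through slot $a$. Whenever $j$ is silent in $(a,b]$ under $\sigma$, it pulls the same arms in that window in both runs.*

*Proof.* Use the same random seeds and the same rewards, indexed by agent, slot and arm. Under $\sigma^j$ the other agents do not pull after slot $a$, so they send nothing until $j$ sends something. Suppose $j$ is silent under $\sigma$. By induction over the slots, $j$ has the same information in both runs. It therefore makes the same pulls and sends nothing in either. ∎

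In the changes of measure below, the rewards of each arm are read in order from one i.i.d. sequence.

### C.1 Proof of Theorem 3(a)

Let $q$ be the minimum in the statement, and assume $q\ge1$. Put
$$d_k=(KM)^{-2k},\qquad a_0=0,\qquad a_k=KM/d_k^2\quad(k\ge1).$$
Let $\sigma$ make all agents pull in slots $1,\dots,a_q$. It has $Ma_q\le(KM)^{6q}\le H$ pulls.

For $k\le q$, let the instance $\mu^k$ give mean $\frac12-d_i$ to each arm $i\le k$ and mean $\frac12$ to the remaining arms. Let $\tilde\mu^k$ be the same instance with the mean of arm $k$ raised to $\frac12+d_k$. Since $KM^2\le1/d_k$, the hypothesis bounds the regret by $3\Lambda/d_k$ on $\mu^k$ and by $\Lambda K/d_k$ on $\tilde\mu^k$.

Fix $k\le q$ and the window $(a_{k-1},a_k]$, and put $u=d_k^{-2}/1000$. Let $F_j$ be the event that agent $j$ pulls arm $k$ at most $u$ times in the window.

*An isolated agent must explore arm $k$.* Consider the schedule $\sigma^j$. On $\tilde\mu^k$, the event $F_j$ entails regret at least $(a_k-a_{k-1}-u)d_k\ge KM/(2d_k)$. So its probability there is at most $2\Lambda/M$.

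At most $Ma_{k-1}\le u$ pulls precede the window. Hence $F_j$ depends on the rewards of arm $k$ only through the first $\lfloor 2u\rfloor$ of them. Since $\mathrm{kl}(\frac12-d_k,\frac12+d_k)\le17d_k^2$, Pinsker's inequality gives
$$\mathbb P_{\mu^k,\sigma^j}(F_j)\le2\Lambda/M+\sqrt{0.017}\le0.14.$$
By Lemma 5, under $(\mu^k,\sigma)$ the probability that $j$ is silent and $F_j$ holds is also at most $0.14$.

*Few agents can afford to explore it.* Under $(\mu^k,\sigma)$ we have $\mathbb ET_k\le3\Lambda/d_k^2=3000\Lambda u$. The expected number of agents for which $F_j$ fails is therefore at most $3000\Lambda\le0.03M$. Combining the two estimates, at most $0.17M$ agents are silent in expectation.

*One instance works for all windows.* The instances $\mu^q$ and $\mu^k$ differ only on arms $i>k$, and there by at most $d_{k+1}$. By the chain rule, the relative entropy between their runs through slot $a_k$ is at most
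$$4Ma_kd_{k+1}^2=4KM^2/(KM)^4.$$
The total variation distance is thus below $0.01$. Under $(\mu^q,\sigma)$, at least $0.82M$ agents in expectation send or receive a message in window $k$. A message involves two agents, so the window contains at least $0.41M$ messages in expectation. Summing over the $q$ disjoint windows proves the claim. ∎

### C.2 Proof of Theorem 3(b) and 3(c)

We need the Lai–Robbins argument in a form that is uniform over schedules.

**Lemma 6.** *Suppose an algorithm has regret $O_\mu(\log N)$ on every regular instance. Then for every regular $\mu$ and every $\eta\in(0,1)$,*
$$\mathbb P\big(R\le(1-\eta)c^*(\mu)\log N\big)\to0$$
*as $N\to\infty$, uniformly over schedules.*

*Proof.* Fix a suboptimal arm $i$. Raise its mean to some $\mu_i'\in(\mu^*,1)$ with $\mathrm{kl}(\mu_i,\mu_i')\le(1+\eta)\mathrm{kl}(\mu_i,\mu^*)$. Put $u=\lfloor(1-\eta)\log N/\mathrm{kl}(\mu_i,\mu^*)\rfloor$.

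The event $T_i\le u$ depends on arm $i$ only through its first $u$ rewards. Their log-likelihood ratio has mean at most $(1-\eta^2)\log N$ and variance of order $\log N$. By Chebyshev's inequality,
$$\mathbb P_\mu(T_i\le u)\le o(1)+N^{1-\eta^2/2}\,\mathbb P_{\mu'}(T_i\le u).$$
The regret bound on $\mu'$ makes the last probability at most a constant times $\log N/N$. A union bound over $i$ completes the proof. ∎

Fix $\gamma>0$ and a large integer $a_0$, and let $a_{k+1}=\lceil a_k^{1+\gamma}\rceil$. Then $\log a_k\le(1+\gamma)^k(\log a_0+1/\gamma)$. So the number of windows $(a_{k-1},a_k]$ throughout which agent $j$ is active is at least
$$\frac{\mathrm{llog}\,N_j}{\log(1+\gamma)}-O_\mu(1).\tag{8}$$

Consider a window $(a,b]$ throughout which $m\ge2$ agents are active. Let $Q$ be the number of these agents that are silent. Measure regret in units of $c^*(\mu)\log a$. Let $X$ be the group regret through slot $a$, let $Y$ be the group regret in the window, and let $Y_j$ be agent $j$'s share of $Y$.

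The prefixes ending at $a$ and at $b$ are themselves schedules, with between $a$ and $Ma$ pulls and between $b$ and $Mb$ pulls. For a $\rho$-efficient algorithm, as $a\to\infty$,
$$\mathbb EX\le\rho+o(1),\qquad\mathbb E[X+Y]\le\rho(1+\gamma)+o(1).\tag{9}$$
Fix a small $\eta>0$. Apply Lemma 6 to these two prefixes and to each $\sigma^j$, and then use Lemma 5. With probability $1-o(1)$,
$$X\ge1-\eta,\qquad X+Y\ge1+\gamma-\eta,\qquad X+Y_j\ge1+\gamma-\eta,\tag{10}$$
where the last inequality holds for each of the $Q$ silent agents. Call this event $\mathcal E$.

*Part (b).* Take $\rho=1+\varepsilon$ and $\gamma=20\varepsilon$. The variables
$$V=(X-1+\eta)\mathbf 1_{\mathcal E},\qquad W=(X+Y-1-\gamma+\eta)\mathbf 1_{\mathcal E}$$
are nonnegative. By (9), their means are at most $\varepsilon+\eta+o(1)$ and $\varepsilon(1+\gamma)+\eta+o(1)$.

On $\mathcal E\cap\{Q\ge2\}$, adding (10) for two silent agents gives $2X+Y\ge2(1+\gamma-\eta)$, that is, $V+W\ge\gamma$. Therefore
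$$\mathbb P(Q\ge2)\le\frac{\varepsilon(2+\gamma)+2\eta}{\gamma}+o(1)\le\frac12$$
for small $\eta$ and large $a_0$.

When $Q\le1$, the window contains at least $(m-1)/2$ messages. Its expected cost is thus at least $(m-1)/4$. Summing $m-1$ over the windows counts, for each agent except the busiest, the windows throughout which it is active. Now (8) and $\log(1+\gamma)\le20\varepsilon$ give (b).

*Part (c).* Here $m=M$. Take $1+\gamma=8\rho$. By (9), $\mathbb P(X>4\rho)\le\frac14+o(1)$ and $\mathbb EY\le8\rho^2+o(1)$. On $\mathcal E\cap\{X\le4\rho\}$, every silent agent has $Y_j\ge4\rho-\eta$. Since $\rho\le M/8$,
$$\mathbb EQ\le\frac M4+\frac{8\rho^2}{4\rho-\eta}+o(1)\le\frac{3M}5$$
for small $\eta$ and large $a_0$. Each window therefore contains at least $M/5$ messages in expectation, and (8) gives (c). ∎
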